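# Identifiability of measurable observation functions in state-space models by temporal correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identifiability of a non-invertible observation function of a scalar diffusion from unlabeled trajectories. An, Kevrekidis, Lu and Maggioni showed that first-order moments identify this function within the closure of an RKHS, which contains only constants when the state is stationary. We show that adding the temporal correlations of all orders enlarges the function space of identifiability to all measurable functions, and we determine the remaining ambiguity exactly. Under a tail condition on the initial distribution, every non-periodic observation function is identified up to a symmetry of the state process, so there are at most two minimizers. This holds on any time interval, for stationary and non-stationary states alike. The minimization is well-posed, and its empirical version is consistent without regularization. We also characterize all pairs of models, with possibly different state equations, that produce the same observations.

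## 1 Introduction

We are given a scalar diffusion and an unknown function of it:

$$
\begin{aligned}
&\text{State model:} && dX_t=a(X_t)\,dt+b(X_t)\,dB_t,\\
&\text{Observation model:} && Y_t=f_*(X_t).
\end{aligned}
$$

The coefficients and the law of $X_0$ are known. The data are independent trajectories of $Y$ on $[0,T]$, and no value of $X$ is observed. Our goal is to decide which functions $f_*$ such data determine.

An, Kevrekidis, Lu and Maggioni [1] estimate $f_*$ by matching moments. Their main theorem states that the loss functional built from the means $\mathbb E[Y_t]$ has a unique minimizer in the closure $H_1$ of a reproducing kernel Hilbert space (RKHS), and similarly for moments from Itô's formula. The space $H_1$ can be small. It has dimension at most $L$ for $L$ observation times, it contains only even functions for Brownian motion from the origin, and it contains only constants for a stationary state. They single out symmetry and stationarity as obstacles to identification.

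We add the higher temporal correlations to their loss functional and obtain the following results.

- The function space of identifiability consists of all Borel functions. No regularity, invertibility or genericity is assumed.
- Stationarity is not an obstacle. Symmetry of the state process is the only one, apart from a periodic case that we describe exactly.
- Every minimizing sequence approaches the set of minimizers in $L^2$, so the estimator is consistent without a smoothness constraint.
- If $f_*$ has no symmetry, the observations also determine the state model, up to a change of coordinate.

We use a tail condition on $X_0$ that [1] does not need. Exact identification also uses continuous-time data, since no finite set of times can suffice (Section 4.2).

For invertible observation maps, identifiability is studied by Dumont and Le Corff [4] and, for latent SDEs under several diffusion regimes, by Wang et al. [15]. Non-invertible maps appear in scenery reconstruction. There, Matzinger and Lember [9] used temporal correlations on discrete cycles, and Matzinger and Popov [10] treated locally perturbed Poisson sceneries on the line. The closest result we know is due to Gross [6]. He reconstructs indicators of open sets with null boundary on a torus, seen along suitable Lévy processes, and his Fourier argument relies on translation invariance. We allow variable coefficients, a non-compact state space, a non-stationary start and arbitrary measurable functions.

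Our proof borrows the passage from heat to wave operators [3, 8], a Laplace transform argument from local inverse spectral theory [14], and algebras of finite-propagation operators [11]. The recovery of distance functions from waves is modeled on Belishev's boundary control method; see [2]. The main new step is Lemma 3.8, which removes a compact error term even when the level sets of $f_*$ have no regularity.

Section 2 introduces the loss functional. Section 3 states and proves the identifiability theorems. Section 4 gives examples and limitations, and Section 5 concludes. Appendix A reviews the heat and wave operators.

## 2 Nonparametric regression based on temporal correlations

### 2.1 Coordinates and hypothesis space

Throughout, $a$ is Borel and locally bounded, $b$ is positive and locally Lipschitz, $\ell(x)=\int_0^x dy/b(y)$ maps $\mathbb R$ onto $\mathbb R$, and $X$ does not explode. The assumptions of [1] imply all of this.

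We write $X$ for $\ell(X)$ and $f$ for $f\circ\ell^{-1}$. The state model becomes

$$
dX_t=\mu(X_t)\,dt+dB_t,\qquad \mu=(a/b-b'/2)\circ\ell^{-1}\in L^\infty_{\rm loc}. \tag{2.1}
$$

Periodicity and *isometries*, the maps $x\mapsto \pm x+c$, refer to this coordinate. We set

$$
\omega(x)=\exp\int_0^x\mu,\qquad q=\mu'+\mu^2,
$$

where $q$ is a distribution. The scale function of $X$ has derivative $\omega^{-2}$, and the speed measure is proportional to $\omega^2dx$. For $t>0$, $X_t$ has a positive density $p_t$. Let $\bar\rho_T=\frac1T\int_0^Tp_t\,dt$.

Replacing $Y$ by $\tanh Y$ loses no information. We therefore assume that $f_*$ lies in

$$
\mathcal H=\{f:\mathbb R\to[-1,1]\ \text{Borel}\},
$$

where functions equal almost everywhere are identified.

### 2.2 Loss functional and estimator

Let $C_n^f(t_1,\dots,t_n)=\mathbb E\prod_{j=1}^nf(X_{t_j})$. With $\vartheta$ the uniform distribution on $(0,T]$, define

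$$
\mathcal E(f)=\int\big|\mathbb E[f(X_t)^2]-\mathbb E[Y_t^2]\big|^2\,\vartheta(dt)+\sum_{n\ge1}\frac1{n!}\int\big|C_n^f-C_n^{f_*}\big|^2\,d\vartheta^{\otimes n}. \tag{2.2}
$$

The term $n=1$ is the functional $\mathcal E_1$ of [1], and the first integral is their $\mathcal E_2$.

Let $\mathcal E^L$ be (2.2) with $\vartheta$ uniform on $\{lT/L:1\le l\le L\}$. Let $\mathcal E^{L,M}$ be $\mathcal E^L$ with the moments of $Y$ replaced by averages over $M$ independent trajectories. Our estimator is any approximate minimizer of $\mathcal E^{L,M}$ in $\mathcal H$.

The series has a closed form: (2.2) is the squared maximum mean discrepancy [5] for the kernel $\int y^2\tilde y^2\,d\vartheta+\exp\int y\tilde y\,d\vartheta$ on paths $y,\tilde y$.

**Lemma 2.1.** *For $f\in\mathcal H$, the following are equivalent:*

1. *$\mathcal E(f)=0$;*
2. *$C_n^f=C_n^{f_*}$ almost everywhere, for all $n$;*
3. *$f(X)$ and $Y$ have the same finite-dimensional distributions on $(0,T]$.*

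**Proof.** Only (2)⇒(3) needs an argument. The map $t\mapsto p_t$ is continuous in $L^1$ for $t>0$. Approximating $f$ by continuous functions shows that $t\mapsto f(X_t)$ is continuous in probability there. Thus $C_n^f$ is continuous, and (2) holds at all positive times, including repeated ones. All mixed moments agree, and they determine the laws of bounded random vectors. ∎

## 3 Identifiability

As in [1], identifiability means uniqueness of the minimizer. We need the following terms to describe its failure.

**Definition 3.1.** Let $\mathrm{Sym}(X)$ be the group of isometries $\tau$ such that $(\tau X_t)_{t\ge0}$ and $(X_t)_{t\ge0}$ have the same law. For a discrete group $\Gamma$ of isometries, two processes are *equal in law modulo $\Gamma$* if their images in $\mathbb R/\Gamma$ have the same law.

No nontrivial translation preserves a probability measure. Hence $\mathrm{Sym}(X)$ consists of the identity and at most one reflection.

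### 3.1 Identifiability by the correlation loss functional

Put $\beta_R(x)=\operatorname{ess\,sup}_{|y-x|\le R}|\mu(y)|$ and $w_R=e^{R\beta_R}$.

**Assumption 3.2.** $\mathbb E[w_R(X_0)]<\infty$ for every $R>0$.

This holds for every drift if $X_0$ is bounded, and for every initial distribution if $\mu$ is bounded. It also holds if $\mu$ has linear growth and $X_0$ has all exponential moments.

**Theorem 3.3.** *Let Assumption 3.2 hold, let $T>0$ and $f_*\in\mathcal H$, and let $\mathcal Z$ be the set of minimizers of $\mathcal E$ in $\mathcal H$.*

**(a)** *If $f_*$ is constant, then $\mathcal Z=\{f_*\}$. Otherwise the isometries preserving $f_*$ form a discrete group $\Gamma_*$, and*

$$
\mathcal Z=\{f_*\circ\tau:\ \tau\text{ is an isometry, and }\tau X\text{ and }X\text{ are equal in law modulo }\Gamma_*\}.
$$

**(b)** *We have $\mathcal Z=\{f_*\circ\tau:\tau\in\mathrm{Sym}(X)\}$ in each of the following cases:*

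- *(i) $f_*$ is not periodic;*
- *(ii) $\mu$ is continuous and $q$ is not periodic, which includes every continuous drift that has a stationary distribution;*
- *(iii) $\mu$ is continuous and $X_0$ is deterministic.*

**(c)** *If $f_k\in\mathcal H$ and $\mathcal E(f_k)\to0$, then the $L^2(\bar\rho_T)$ distance from $f_k$ to $\mathcal Z$ tends to zero.*

**(d)** *If estimators $\widehat f\in\mathcal H$ satisfy $\mathcal E^{L,M}(\widehat f)\le\inf_{\mathcal H}\mathcal E^{L,M}+o(1)$, then their $L^2(\bar\rho_T)$ distance to $\mathcal Z$ tends to zero in probability as $L,M\to\infty$.*

*In particular, in cases (i)–(iii), $f_*$ is the unique minimizer in $\mathcal H$ unless the state process has a reflection symmetry.*

We deduce this from a theorem in which the state model may also vary.

**Theorem 3.4.** *Let $X^1,X^2$ be models of the form (2.1) satisfying Assumption 3.2. Let $f_1,f_2$ be Borel functions, with $f_1$ not almost everywhere constant. Then $f_1(X^1)$ and $f_2(X^2)$ have the same finite-dimensional distributions on $(0,T]$ if and only if there are an isometry $\tau$ and a discrete group $\Gamma$ of isometries such that*

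1. *$f_1$ is $\Gamma$-invariant and $f_2=f_1\circ\tau$, almost everywhere;*
2. *$X^1$ and $\tau X^2$ are equal in law modulo $\Gamma$.*

*If both drifts are continuous, one can also arrange that $q_1$ is $\Gamma$-invariant and $q_2=q_1\circ\tau$.*

The "if" part is immediate, because the states have densities at positive times. In Sections 3.2 and 3.3 we assume that the two observation laws agree. We build an algebra of operators on which the two models cannot be distinguished, and then find the multiplication operators it contains.

### 3.2 From the moments to an operator algebra

Place the two models on the disjoint union $\mathbb S=\mathbb R_1\sqcup\mathbb R_2$ of two lines at infinite distance. The functions $f,\mu,\omega,w_R$ and the transition semigroup $P_t$ are defined line by line. Let $\nu$ be the signed measure equal to the law of $X_0^1$ on $\mathbb R_1$ and to minus the law of $X_0^2$ on $\mathbb R_2$. Let $\mathcal F$ be the set of bounded Borel functions of $f$.

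A function is *moderate* if it is bounded by some $Cw_R$. Products of moderate functions are moderate, as are their suprema over balls of a fixed radius. A signed measure is *light* if its total variation integrates every $w_R$. Thus $\nu$ is light. Note also that $\omega(y)/\omega(x)\le w_R(x)$ for $|x-y|\le R$.

Let $D=\partial_x-\mu$ and $H=D^*D$. On $L^2(\mathbb S;\mathbb C^2)$ define

$$
\mathcal D=\begin{pmatrix}0&-D^*\\ D&0\end{pmatrix},\quad U_t=e^{t\mathcal D},\quad \Pi=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad \Pi_\pm=\frac12\begin{pmatrix}1&\pm1\\ \pm1&1\end{pmatrix}.
$$

We identify a scalar function $u$ with $(u,0)$, and extend scalar operators by zero on the second component. The shift $S_tu(x)=u(x+t)$ acts on both components. By Appendix A, $U_t$ is unitary and

$$
U_t=\Pi_+S_t+\Pi_-S_{-t}+K_t,\qquad |K_t(x,y)|\le\beta_R(x)w_R(x)\mathbf 1_{|x-y|\le|t|}\quad(|t|\le R), \tag{3.1}
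$$

where $K_t$ is an integral operator. Moreover, $W_t:=\Pi U_t\Pi=\cos(t\sqrt H)$ and $P_t=\omega^{-1}e^{-tH/2}\omega$.

For $\psi\in C_c^\infty(-R,R)$, put $W_\psi=\int\psi(t)W_t\,dt$ and $\widehat W_\psi=\omega^{-1}W_\psi\,\omega$. By (3.1), these operators have moderately bounded kernels supported in $|x-y|\le R$. They map $L^2_{\rm loc}$ to continuous functions, since $W_\psi$ maps $L^2$ into $\operatorname{dom}D$. For some $C,R'$ depending on $R$,

$$
|\widehat W_\psi u|\le Cw_{R'}\|\psi\|_1\|u\|_\infty. \tag{3.2}
$$

If $u$ is bounded and continuous and $\psi$ runs through an approximate identity, (3.1) gives $\widehat W_\psi u\to u$ pointwise.

**Lemma 3.5.** *Let $\lambda$ be light and let $u$ be bounded and Borel. If $\int P_tu\,d\lambda=0$ for all small $t>0$, then $\int\widehat W_\psi u\,d\lambda=0$ for all $\psi\in C_c^\infty(\mathbb R)$.*

**Proof.** By (3.2), $\int\widehat W_\psi u\,d\lambda=\int\psi\phi$ for an even function $\phi\in L^\infty_{\rm loc}(\mathbb R)$.

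Fix $R$ and an even $\chi\in C_c^\infty$ equal to $1$ on $[-R,R]$. Let $g_t$ be the $\mathcal N(0,t)$ density, and put $\xi_t=\chi'g_t'+\frac12\chi''g_t$. Then $(\partial_t+H/2)W_{\chi g_t}=-W_{\xi_t}$, so Duhamel's formula gives

$$
P_tu-\widehat W_{\chi g_t}u=\int_0^t\widehat W_{\xi_s}P_{t-s}u\,ds .
$$

This holds first for compactly supported $u$, and then for bounded $u$ by dominated convergence. For $s\le t\le1$ we have $\|\xi_s\|_1\le Ce^{-R^2/(4t)}$. Integrating against $\lambda$ yields $\int\chi g_t\phi=O(e^{-R^2/(4t)})$ as $t\to0$.

Put $c=R^2/2$ and $k=1/(2t)$. The last bound shows that

$$
\Phi(k)=\int_0^ce^{k(c-y)}\phi(\sqrt y)\,y^{-1/2}\,dy
$$

is bounded for $k\ge0$. This function is entire of exponential type and bounded on $\operatorname{Re}k\le0$. The Phragmén–Lindelöf principle in the two remaining quadrants makes it bounded, hence constant. It tends to zero as $k\to-\infty$, so $\phi=0$ on $(0,\sqrt c)$. Since $R$ is arbitrary, $\phi=0$. ∎

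Let $L^2_c$ denote the compactly supported elements of $L^2(\mathbb S;\mathbb C^2)$. An operator $A$ on $L^2_c$ has *propagation at most $R$* if it enlarges supports by at most $R$. It is *$R$-controlled* if, in addition,

$$
\|A\mathbf 1_{[x-1,x+1]}\|\le Rw_R(x)\quad\text{for all }x .
$$

Controlled operators form a $*$-algebra and extend to $L^2_{\rm loc}$. We call $A$ a *controlled limit* of $A_n$ if the $A_n$ are $R$-controlled for one $R$ and $\langle v,A_nu\rangle\to\langle v,Au\rangle$ for all $u,v\in L_c^2$.

Let $\mathcal A_0$ be the algebra generated by the $U_t$ and the operators $\phi\Pi$, $\phi\in\mathcal F$. Let $\mathcal A$ be the smallest set that contains $\mathcal A_0$ and is closed under controlled limits. Controlled limits are preserved by adjoints, and by addition of or multiplication by a fixed controlled operator. The usual monotone class argument therefore shows that $\mathcal A$ is a $*$-algebra. By Riemann sums, it contains the integrals over bounded intervals of its strongly continuous families with bounded norm and propagation.

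**Lemma 3.6.** *If $A\in\mathcal A$ and $u=\omega^{-1}\Pi A\Pi\,\omega$ is a bounded continuous function, then $\int u\,d\nu=0$.*

**Proof.** Let $\mathcal N$ be the set of light measures $\lambda$ such that

$$
\int P_{t_1}\phi_1P_{t_2}\phi_2\cdots P_{t_n}\phi_n\,d\lambda=0
$$

whenever $\phi_j\in\mathcal F$, $t_j>0$ and $\sum t_j<T$. Its members have total mass zero, and $\nu\in\mathcal N$ by hypothesis.

If $\lambda\in\mathcal N$ and $\phi\in\mathcal F$, then $v\mapsto\int\widehat W_\psi(\phi v)\,d\lambda$ is a light measure. It belongs to $\mathcal N$ by Lemma 3.5. By induction,

$$
\int\widehat W_{\psi_1}\phi_1\cdots\widehat W_{\psi_n}\phi_n\,d\nu=0. \tag{3.3}
$$

Define $\Lambda_\psi(A)=\int\omega^{-1}W_\psi\Pi A\Pi\,\omega\,d\nu$. Along a controlled limit, the integrand converges pointwise and has a common moderate bound. So $\Lambda_\psi$ is continuous under controlled limits.

For $A\in\mathcal A_0$, the operator $\Pi A\Pi$ is a linear combination of products of operators $W_t$ and elements of $\mathcal F$. Each $W_t$ is a controlled limit of operators $W_{\psi'}$. Applying this to one factor of (3.3) at a time gives $\Lambda_\psi=0$ on $\mathcal A_0$, hence on $\mathcal A$. Finally, let $\psi$ run through an approximate identity and use (3.2). ∎

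### 3.3 The multiplication operators in the algebra

Let $\mathcal M=\{m\in L^\infty(\mathbb S):m\Pi\in\mathcal A\}$. This is a unital $*$-algebra containing $\mathcal F$, closed under weak-$*$ limits of bounded sequences. It therefore consists of the bounded measurable functions of a $\sigma$-algebra.

For a measurable set $E$, let $F$ be the support of Lebesgue measure restricted to $E$. This closed set has no isolated points. We call the components of $\Omega=\mathbb S\setminus F$ *gaps*. Let $H_\Omega$ be the direct sum of the Dirichlet realizations of $H$ on the gaps. Functions of $H_\Omega$ are extended by zero off $\Omega$.

**Lemma 3.7.** *Suppose that $\mathbf 1_E\in\mathcal M$ and that $F$ meets both lines.*

*(a) $W_\psi^\Omega:=\int\psi(t)\cos(t\sqrt{H_\Omega})\,dt$ belongs to $\mathcal A$ for $\psi\in C_c^\infty$. If the gaps have bounded length, then $e^{-tH_\Omega/2}\in\mathcal A$ for $t>0$.*

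*(b) Every bounded Borel function of $\delta=\operatorname{dist}(\cdot,F)$ belongs to $\mathcal M$.*

**Proof.** (a) The operators $W_t^{(n)}=\cos(t\sqrt{H+n\mathbf 1_E})$ solve

$$
W_t^{(n)}=W_t-n\int_0^t\Big(\int_0^{t-s}W_r\,dr\Big)\mathbf 1_EW_s^{(n)}\,ds .
$$

Iteration gives a norm-convergent series of elements of $\mathcal A$ with propagation at most $|t|$. Hence $W_t^{(n)}\in\mathcal A$.

As $n\to\infty$, the forms of $H+n\mathbf 1_E$ increase to $\|Du\|^2$ on $\{u\in\operatorname{dom}D:u|_F=0\}$, which is the form of $H_\Omega$. By Theorem A.1, $\int\psi W_t^{(n)}dt\to W_\psi^\Omega$ strongly. So $W_\psi^\Omega\in\mathcal A$, with propagation at most $r$ if $\operatorname{supp}\psi\subset[-r,r]$.

The heat operator is a norm limit of operators $W_\psi^\Omega$, with $\psi$ a truncated Gaussian. The limit is controlled when the gaps have bounded length.

(b) Fix $r>0$ and put $\Omega_r=\{0<\delta<r\}$. Its components have length at most $2r$. It suffices to show that $\mathbf 1_{\Omega_r}\in\mathcal M$.

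*Step 1: a boundary form.* Fix a real $\psi\in C_c^\infty(-r,r)$. The bounded operator

$$
G=\mathcal DW_\psi^\Omega=\lim_{\eta\to0}\eta^{-1}(U_\eta-1)W_\psi^\Omega
$$

belongs to $\mathcal A$. For a real, scalar, compactly supported $u$, write $Gu=(0,v)$. Then $v=0$ almost everywhere on $F$, and on each gap

$$
v=\omega\,(W_\psi^\Omega u/\omega)',\qquad v'=-H_\Omega W_\psi^\Omega u-\mu v .
$$

The function $v$ has a zero in every gap. This follows from Rolle's theorem for bounded gaps and from compact support for unbounded ones.

Each endpoint $z$ of a gap borders only that gap. Let $v(z)$ be the limit of $v$ from inside it. Integrating from the zeros gives

$$
\sum_z|v(z)|\le\|v'\|_{L^1(\Omega)},\qquad \sum_zv(z)^2\le2\|v\|\,\|v'\|_{L^2(\Omega)}\le C_\psi(1+\beta)\|u\|^2, \tag{3.4}
$$

where $\beta$ bounds $|\mu|$ within distance $r$ of $\operatorname{supp}u$. Thus $v$ has total variation at most $2\|v'\|_{L^1(\Omega)}$, and its jumps are the numbers $\pm v(z)$. Consequently,

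$$
\eta^{-1}\|S_\eta v-v\|^2=\iint\Big(1-\frac{|x-y|}\eta\Big)_+dv(x)\,dv(y)\longrightarrow\sum_zv(z)^2\qquad(\eta\downarrow0).
$$

The left side never exceeds the squared total variation.

By (3.1), $\|(1-U_\eta)Gu\|$ differs from $\|S_\eta v-v\|$ by at most $\eta\|v\|$ times a moderate factor. So the operators $\eta^{-1/2}(1-U_\eta)G$, $0<\eta\le1$, are controlled with one constant. The controlled limit $N_\psi$ of $\eta^{-1}G^*(1-U_\eta)^*(1-U_\eta)G$ therefore exists and lies in $\mathcal A$. It satisfies

$$
\langle u,N_\psi u\rangle=\sum_z|DW_\psi^\Omega u(z)|^2 .
$$

*Step 2: its kernel projection.* The term indexed by $z$ depends only on the values of $u$ in the adjacent gap at distance less than $r$ from $z$. Hence any finite sum $N$ of operators $N_\psi$ is a direct sum of nonnegative operators on the components of $\Omega_r$, and vanishes off $\Omega_r$. By (3.4), the block containing $x$ has norm at most $C(1+\beta_{3r}(x))$.

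The Taylor polynomials of $e^{-sN}$ thus have propagation at most $2r$ and a common moderate bound. So $e^{-sN}\Pi\in\mathcal A$. Letting $s\to\infty$ shows that the projection onto $\ker N$ in scalar $L^2$ lies in $\mathcal A$. By separability, $\bigcap_\psi\ker N_\psi$ equals a countable subintersection, so its projection also lies in $\mathcal A$.

*Step 3: identification of the kernel.* We show that this common kernel is $L^2(\mathbb S\setminus\Omega_r)$. It is enough to show that a real $u$ in the common kernel, supported in one component of $\Omega_r$, vanishes.

Let $z$ be the left endpoint of a gap; right endpoints are treated in the same way. Let $\rho$ be a mollifier supported in $(-\varepsilon,\varepsilon)$, and put

$$
\zeta(t,\cdot)=W^\Omega_{\rho(\cdot-t)}u,\qquad p=\partial_t\zeta,\qquad v=D\zeta .
$$

Then $p(t,z)=v(t,z)=0$ for $|t|<r-\varepsilon$. In the gap,

$$
\partial_xp=\partial_tv+\mu p,\qquad \partial_xv=\partial_tp-\mu v .
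$$

Hence $I(y)=\int_{|t|<r-\varepsilon-y}(p^2+v^2)(t,z+y)\,dt$ satisfies $I(0)=0$ and $I'(y)\le2|\mu(z+y)|I(y)$. By Gronwall's inequality, $I=0$.

Since $\zeta(0,z)=0$, it follows that $\zeta(0,\cdot)$ vanishes in the gap within distance $r-\varepsilon$ of $z$. Letting $\varepsilon\to0$ gives $u=0$ on $\Omega_r$. ∎

Lemma 3.7 says nothing when a set and its complement both have positive measure in every interval. The next lemma covers this case too.

**Lemma 3.8.** *If $m_0\in\mathcal M$ and $\chi\in C_c^\infty(\mathbb R)$ is even, then $m=\chi*m_0$ belongs to $\mathcal M$.*

**Proof.** Insert (3.1) into

$$
A=2\int\chi(t)\,U_t\,m_0\Pi\,U_{-t}\,dt\in\mathcal A .
$$

Since $\Pi_\pm\Pi\Pi_\pm=\frac12\Pi_\pm$, the terms in which the shifts cancel add up to $m\,\mathrm{Id}$. The other terms contain $S_{\pm2t}$ or $K_{\pm t}$, and after integration in $t$ they have locally bounded kernels. Thus

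$$
A=m\,\mathrm{Id}+K,
$$

where $K$ is bounded, has finite propagation, and is compact on the functions supported in any fixed compact set. We must remove $K$.

Choose $c$ such that $0<\mathbb P(f_1(X_T^1)>c)<1$. Then $E=\{f>c\}$ and $E^c$ have positive measure on both lines. Let $F,\Omega$ be associated with $E$, and $F',\Omega'$ with $E^c$. The sets $\Omega$, $\Omega'$ and $\Sigma=F\cap F'$ partition $\mathbb S$. Their indicators lie in $\mathcal M$ by Lemma 3.7.

*Step 1: the gaps.* The functions $c_n=e^{in\delta}\mathbf 1_\Omega$ lie in $\mathcal M$. On each gap, $\delta$ is piecewise linear with slopes $\pm1$, so $c_nu\to0$ weakly for $u\in L^2$. Therefore $\bar c_n\Pi A\,c_n\Pi\to m\mathbf 1_\Omega\Pi$ is a controlled limit. This gives $m\mathbf 1_\Omega\in\mathcal M$, and likewise $m\mathbf 1_{\Omega'}\in\mathcal M$.

*Step 2: a substitute for $c_n$ on $\Sigma$.* The Fejér mean of degree $n$ of $\operatorname{sgn}\sin\theta$ equals $s_n(\sin\theta)$ for an odd polynomial $s_n(y)=y\,r_n(y^2)$ of degree at most $n$. The standard bounds for the Fejér kernel and Bernstein's inequality give, for $0<y\le1$,

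$$
|s_n(y)|\le1,\qquad 1-s_n(y)^2\le\frac C{ny},\qquad |r_n(y^2)|\le2n. \tag{3.5}
$$

Fix $0<\varepsilon\le1$, and let $\eta=\varepsilon/n$ and $J=\mathbf 1_E-\mathbf 1_{E^c}$. Define

$$
V_1=8^{-1/2}(1-U_\eta)\Pi,\quad V_2=V_1J,\quad Q=V_1^*V_1+V_2^*V_2,\quad \Xi_i=V_i\,r_n(Q).
$$

These operators lie in $\mathcal A$, and $0\le Q\le\Pi$. We have $\sum_i\Xi_i^*\Xi_i=s_n(\sqrt Q)^2\le\Pi$. So each $\Xi_i$ is a contraction, and its propagation is at most $n\eta=\varepsilon$. Moreover,

$$
\|[m\,\mathrm{Id},\Xi_i]\|\le4\varepsilon\operatorname{Lip}(m),\qquad \|\Xi_i^*\varphi\|\le2\varepsilon\|\mathcal D\varphi\|\quad(\varphi\in\operatorname{dom}\mathcal D). \tag{3.6}
$$

For the first bound, replace $m$ by a step function on intervals of length $\varepsilon$, with respect to which $\Xi_i$ is block tridiagonal. The second follows from (3.5) and $\|(1-U_{-\eta})\varphi\|\le\eta\|\mathcal D\varphi\|$.

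*Step 3: no mass is lost on $\Sigma$.* We claim that, for fixed $\varepsilon$ and scalar $u\in L^2(\Sigma)$,

$$
\sum_i\Xi_i^*\Xi_iu\to u\qquad(n\to\infty). \tag{3.7}
$$

Fix $\kappa>0$ and put $u_n=\mathbf 1_{[0,\kappa^2\eta^2]}(Q)u$. Both $\eta^{-1}(1-U_\eta)u_n$ and $\eta^{-1}(1-U_\eta)Ju_n$ are bounded in $L^2$. Let $\bar u$ be a weak limit point of $(u_n)$. Testing against $\operatorname{dom}\mathcal D$ shows that $\bar u$ and $J\bar u$ lie in $\operatorname{dom}\mathcal D$.

Hence $\mathbf 1_E\bar u$ and $\mathbf 1_{E^c}\bar u$ have continuous versions. These vanish on $F'$ and $F$ respectively, so $\bar u=0$ on $\Sigma$. It follows that $\|u_n\|^2=\langle u_n,u\rangle\to0$. By (3.5),

$$
0\le\big\langle u,(1-s_n(\sqrt Q)^2)u\big\rangle\le\|u_n\|^2+\frac C{\kappa\varepsilon}\|u\|^2 .
$$

Letting $n\to\infty$ and then $\kappa\to\infty$ proves (3.7).

*Step 4: removal of $K$.* The operators $A_{n,\varepsilon}=\sum_i\mathbf 1_\Sigma\Xi_i^*A\,\Xi_i\mathbf 1_\Sigma$ lie in $\mathcal A$ and have uniformly bounded norm and propagation.

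Fix $u,v\in L^2_c$. The vectors $\Xi_i\mathbf 1_\Sigma u$ and $\Xi_i\mathbf 1_\Sigma v$ are supported in one compact set. On it, $K$ is a norm limit of finite-rank operators built from $C_c^\infty$ vectors. By the second bound in (3.6), the contribution of $K$ to $\langle v,A_{n,\varepsilon}u\rangle$ tends to zero as $\varepsilon\to0$, uniformly in $n$. The first bound and (3.7) then give

$$
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\big|\langle v,(A_{n,\varepsilon}-m\mathbf 1_\Sigma\Pi)u\rangle\big|=0 .
$$

The weak operator topology is metrizable on bounded sets, so a diagonal sequence has controlled limit $m\mathbf 1_\Sigma\Pi$. Together with Step 1, this gives $m\in\mathcal M$. ∎

**Lemma 3.9.** *There are an isometry $\tau:\mathbb R_2\to\mathbb R_1$ and a discrete group $\Gamma$ of isometries of $\mathbb R_1$ such that*

$$
\mathcal M=\{(\phi,\phi\circ\tau):\ \phi\in L^\infty(\mathbb R_1)\text{ is }\Gamma\text{-invariant}\}.
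$$

**Proof.** The $\sigma$-algebra of $\mathcal M$ is countably generated modulo null sets. So $\mathcal M$ consists of the bounded Borel functions of one real $m_*\in\mathcal M$. Like $f$, this function is nonconstant on each line.

By Lemma 3.8, the real-analytic function $h=g_1*m_*$ lies in $\mathcal M$. So do the coordinates of the continuous map

$$
\Theta(x)=\big(h(x+t)+h(x-t),\ h(x+t)^2+h(x-t)^2\big)_{t\in\mathbb Q}.
$$

Thus the preimage under $\Theta$ of any Borel set has its indicator in $\mathcal M$.

If $\Theta(x)=\Theta(y)$, then for all real $t$,

$$
\big(h(y+t)-h(x+t)\big)\big(h(y+t)-h(x-t)\big)=0 .
$$

By analyticity, one factor vanishes identically. Gaussian convolution is injective on $L^\infty$. Hence $\Theta(x)=\Theta(y)$ if and only if some isometry from the line of $y$ to the line of $x$ sends $y$ to $x$ and preserves $m_*$.

If the $\sigma$-compact sets $\Theta(\mathbb R_1)$ and $\Theta(\mathbb R_2)$ were disjoint, we would have $\mathbf 1_{\mathbb R_1}\in\mathcal M$. This contradicts Lemma 3.6, because $\nu(\mathbb R_1)=1$. So some isometry $\tau:\mathbb R_2\to\mathbb R_1$ preserves $m_*$.

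Let $\Gamma$ be the group of isometries of $\mathbb R_1$ that preserve $m_*$. It is closed and does not contain all translations, so it is discrete. Every element of $\mathcal M$ has the stated form.

Conversely, let $C\subset\mathbb R_1$ be closed and $\Gamma$-invariant. Then $\Theta(C)$ is $\sigma$-compact, and its preimage is $C\sqcup\tau^{-1}C$. Such sets $C$ generate the Borel sets of $\mathbb R_1/\Gamma$, which proves the other inclusion. ∎

### 3.4 Proofs of the theorems

**Proof of Theorem 3.4.** Since $\mathcal F\subset\mathcal M$, Lemma 3.9 gives (1). From now on we use $\tau$ as the coordinate on the second line. Thus $\mathcal M$ consists of the $\Gamma$-invariant functions that agree on the two lines.

*Equality in law modulo $\Gamma$.* Enlarge $\Gamma$ to a discrete group $\Gamma'$ containing a nontrivial translation. Then $\mathbb R/\Gamma'$ is a circle or a segment. Choose two disjoint nondegenerate closed arcs in it, with preimages $F_1,F_2\subset\mathbb S$. The gaps of $\Omega_i=\mathbb S\setminus F_i$ have bounded length.

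Choose continuous nonnegative $\theta_1,\theta_2\in\mathcal M$ with $\theta_1+\theta_2=1$ and $\operatorname{dist}(\operatorname{supp}\theta_i,F_i)\ge\rho$ for some $\rho>0$. Define

$$
\widetilde P_tu(x)=\mathbb E_x\Big[u(X_t)\sum_i\theta_i(x)\mathbf 1_{\{X_{[0,t]}\subset\Omega_i\}}\Big].
$$

This operator maps bounded Borel functions to bounded continuous functions. By Lemma 3.7(a),

$$
\omega\widetilde P_t\,\omega^{-1}=\sum_i\theta_ie^{-tH_{\Omega_i}/2}\in\mathcal A .
$$

For $\phi_j\in\mathcal M$ and arbitrary $t_j>0$, Lemma 3.6 therefore gives

$$
\int(\widetilde P_{t_1/k})^k\phi_1\cdots(\widetilde P_{t_n/k})^k\phi_n\,d\nu=0 .
$$

The integrand is the expectation of $\prod_j\phi_j(X_{t_1+\dots+t_j})$ times a weight in $[0,1]$. The weight equals $1$ when the path oscillates by less than $\rho$ on every time step. Letting $k\to\infty$ proves (2).

*Invariance of $q$.* Let $I$ be a bounded open interval whose images $\gamma\bar I$, $\gamma\in\Gamma$, are pairwise disjoint. Let $\Omega$ be the union of the images of $I$ in both lines. Index these copies by $j$ and identify each with $I$, so that $L^2(\Omega)=\bigoplus_jL^2(I)$.

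Let $\mathcal B$ be the von Neumann algebra on $L^2(\Omega)$ generated by $\mathbf 1_\Omega\mathcal M$ and the operators $e^{-tH_\Omega/2}$. Its generators preserve each copy, so polynomials in them have propagation at most $|I|$. By Kaplansky's density theorem, every element of $\mathcal B$ is a weak limit of a bounded sequence of such polynomials. Thus $\mathcal B\subset\mathcal A$.

Let $k_t^j$ be the kernel of $e^{-tH_\Omega/2}$ on the $j$-th copy. It is positive and symmetric. An operator commuting with $\mathcal B$ has as its matrix entries multiplications by functions $c_{ij}\in L^\infty(I)$, and

$$
c_{ij}(x)k_t^j(x,y)=k_t^i(x,y)c_{ij}(y)\quad\text{a.e.}
$$

So $c_{ij}$ is either zero almost everywhere or nonzero almost everywhere. In the latter case, exchanging $x$ and $y$ gives $k_t^i=k_t^j$ for all $t$.

The projection onto all copies having the same kernels as a given copy therefore commutes with the commutant of $\mathcal B$. By the bicommutant theorem it lies in $\mathcal B$, so the indicator of these copies lies in $\mathcal M$. Lemma 3.9 forces them to be all the copies.

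Thus the Dirichlet operators on all copies coincide. Their forms on real $u\in C_c^\infty(I)$ are $\int(u')^2+\langle q,u^2\rangle$. By polarization, $q_1=q_1\circ\gamma=q_2$ on $I$ for every $\gamma\in\Gamma$.

Such intervals cover the complement of a discrete set, namely the centers of the reflections in $\Gamma$. If the drifts are continuous, the differences of these distributions have continuous primitives. The primitives are locally constant off a discrete set, hence constant. So the identities hold on $\mathbb R$. ∎

**Proof of Theorem 3.3.** (a) The minimum of $\mathcal E$ is $\mathcal E(f_*)=0$. The constant case follows from Lemma 2.1. Otherwise $\Gamma_*$ is closed and does not contain all translations, so it is discrete. Apply Lemma 2.1 and Theorem 3.4 with $X^1=X^2=X$ and $f_1=f_*$. Since $\Gamma\subset\Gamma_*$, equality in law modulo $\Gamma$ implies equality in law modulo $\Gamma_*$.

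(b) We may assume that $f_*$ is nonconstant. Let $f=f_*\circ\tau\in\mathcal Z$, with $\tau$ and $\Gamma$ as in Theorem 3.4. We may replace $\tau$ by $\gamma\tau$ for any $\gamma\in\Gamma$. If $\tau\in\Gamma$, then $f=f_*$, so assume $\tau\notin\Gamma$.

*Cases (i) and (ii).* Here $\Gamma$ contains no nontrivial translation. If $\Gamma$ is trivial, then $\tau\in\mathrm{Sym}(X)$. Otherwise $\Gamma=\{1,\gamma\}$, where $\gamma$ is the reflection about a point $c$, and we may take $\tau$ to be a different reflection.

Let $O$ be the orbit of $c$ under the group generated by $\gamma$ and $\tau$. It is a discrete set. For $0<s\le t$, let $\lambda$ be the difference of the laws of $X$ and $\tau X$ on $C([s,t])$, restricted to paths avoiding $O$. Clearly $\tau_*\lambda=-\lambda$.

A path avoiding $c$ is determined up to $\gamma$ by its image in $\mathbb R/\Gamma$. So $\lambda$ vanishes on $\gamma$-invariant sets, that is, $\gamma_*\lambda=-\lambda$. The finite measure $\lambda$ is therefore invariant under the nontrivial translation $\gamma\tau$, and hence is zero.

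Taking $s=t\downarrow0$ shows that $X_0$ and $\tau X_0$ have the same law. Fixing $s$ and varying $t$ shows that $X$ and $\tau X$ have the same exit probabilities from compact subintervals of $\mathbb R\setminus O$. Their scale functions are thus affinely related on each such interval, so their drifts agree almost everywhere. Hence $\tau\in\mathrm{Sym}(X)$.

To justify the last clause of (ii), note that a stationary distribution exists only if $\omega\in L^2$. The $L^2$ solutions of $u''=qu$ then form a nonzero space of dimension at most two. If $q$ were periodic, a nontrivial translation would preserve this space and have an eigenvector in it. Such translations have no eigenvectors in $L^2(\mathbb R)$.

*Case (iii).* Let $X_0=x_0$. Since $\tau x_0\in\Gamma x_0$, we may assume $\tau x_0=x_0$. Then $\tau$ is the reflection about $x_0$. As $\tau\notin\Gamma$, the quotient map is injective near $x_0$. Hence $X$ leaves every small interval centered at $x_0$ through each end with probability $1/2$.

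It follows that $\omega$ is even about $x_0$ near that point. So $\mu$ agrees there with the drift $\tilde\mu=-\mu\circ\tau$ of $\tau X$. The identity $q=q\circ\tau$ reads

$$
(\mu-\tilde\mu)'=-(\mu+\tilde\mu)(\mu-\tilde\mu).
$$

Thus $\mu=\tilde\mu$ everywhere, and $\tau\in\mathrm{Sym}(X)$.

(c) Every subsequence of $(f_k)$ has a further subsequence converging weak-$*$ in $L^\infty$ to some $f\in\mathcal H$. Along it, $f_k^{\otimes n}\to f^{\otimes n}$ weak-$*$. At distinct positive times, $(X_{t_1},\dots,X_{t_n})$ has a density, so $C_n^{f_k}\to C_n^f$ there. Hence $C_n^f=C_n^{f_*}$ almost everywhere.

By Lemma 2.1, $f\in\mathcal Z$ and $\|f\|=\|f_*\|$ in $L^2(\bar\rho_T)$. The first term of (2.2) gives $\|f_k\|\to\|f_*\|$. Weak convergence and convergence of the norms give $f_k\to f$ in $L^2(\bar\rho_T)$.

(d) The quantity $\sqrt{\mathcal E^L(f)}$ is a Hilbert-space distance between the mean feature vectors of $f(X)$ and $Y$. Each feature vector has squared norm at most $1+\sum_{n\ge1}1/n!=e$. Therefore

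$$
\sup_{f\in\mathcal H}\Big|\sqrt{\mathcal E^{L,M}(f)}-\sqrt{\mathcal E^L(f)}\Big|\le\Delta,\qquad \mathbb E[\Delta^2]\le e/M,
$$

where $\Delta$ is the norm of the error of the empirical mean. Since $\mathcal E^L(f_*)=0$, we get $\mathcal E^L(\widehat f)\to0$ in probability.

The density of $(X_{t_1},\dots,X_{t_n})$ is $L^1$-continuous at distinct positive times. So the uniformly bounded family $\{C_n^f:f\in\mathcal H\}$ is locally equicontinuous off a closed null set. The Riemann sums in each term of $\mathcal E^L$ therefore converge uniformly in $f$. The weights are summable, so $\sup_{\mathcal H}|\mathcal E^L-\mathcal E|\to0$. Thus $\mathcal E(\widehat f)\to0$ in probability, and (c) applies. ∎

**Remark 3.10 (Well-posedness).** The first-moment problem of [1] is ill-posed when its compact operator has infinite rank. In contrast, part (c) gives continuous dependence on the moments over all of $\mathcal H$. Parts (c) and (d) do not use Assumption 3.2.

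**Remark 3.11 (Unknown state model).** If no nontrivial isometry preserves $f_1$, then $\Gamma$ is trivial in Theorem 3.4. The observations then determine the drift, the initial distribution and the observation function, up to one common isometry. This settles identifiability, for such functions, in the joint estimation problem proposed in [1].

In general the quotient cannot be omitted. Started at zero, the diffusions with drifts $1$ and $\tanh x$ have the same modulus in law [12], so no even function distinguishes them.

## 4 Examples

We first return to the three state models in the numerical section of [1], and then show which restrictions in Theorem 3.3 are needed.

### 4.1 Examples of identifiability

**Example 4.1 (Ornstein–Uhlenbeck process).** Let $\mu(x)=-x$ with the stationary initial distribution. The space $H_1$ consists of the constants. By Theorem 3.3(b)(ii), the minimizers of $\mathcal E$ are exactly $f_*(x)$ and $f_*(-x)$, for every $f_*\in\mathcal H$.

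**Example 4.2 (Double-well potential).** Let $\mu(x)=x-x^3$, with any initial distribution that is not symmetric about zero. Assumption 3.2 may fail at time zero, but it holds at every time $s>0$.

Indeed, $V(x)=e^{x^4/4}$ satisfies $\frac12V''+\mu V'\le C-V(\log V)^{3/2}$. The function $v(\log v)^{3/2}$ is convex on $[1,\infty)$, and its reciprocal is integrable at infinity. Jensen's inequality and comparison with an ODE give $\sup_x\mathbb E_xV(X_s)<\infty$.

Apply Theorem 3.3(b)(ii) to $(X_{s+t})_{t\ge0}$. The only reflection preserving the drift is $x\mapsto-x$, and it does not preserve the law of $X_s$ for small $s$. So every $f_*\in\mathcal H$ is the unique minimizer, and the estimator is consistent.

**Example 4.3 (Brownian motion).** Let $\mu=0$, $X_0\sim\mathrm{Unif}(0,1)$ and $f_*=\sin$. Then $\mathbb R/\Gamma_*=[-\pi/2,\pi/2]$. Modulo $\Gamma_*$, only the identity and $x\mapsto1-x$ preserve the image of the initial distribution, and both are symmetries of $X$. By Theorem 3.3(a), the minimizers are exactly $\sin x$ and $\sin(1-x)$. The ambiguity observed numerically in [1] is thus the only one.

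### 4.2 Limitations

**Periodicity.** Let $\mu=0$ and $X_0\sim\mathrm{Unif}(0,2\pi)$. If $f_*$ has period $2\pi$, all its translates are minimizers. So part (b) fails without a further hypothesis such as (i)–(iii).

**Correlations of bounded order.** In the same model, let $f_\pm=\frac12(\cos x\pm\cos Nx)$ with $N\ge2$. These functions are not related by an isometry. Only frequency tuples with sum zero contribute to $C_n^{f_\pm}$. For $n\le N$, such a tuple contains $N$ and $-N$ equally often, so $C_n^{f_+}=C_n^{f_-}$. Thus part (a) fails for every finite truncation of (2.2).

**Finitely many times.** Fix $L$ positive observation times and $n>2^L$. For $s\in(0,1)^n$, let $f_s$ be the indicator of

$$
(-\infty,0]\cup\bigcup_{k=1}^n[2k,2k+s_k].
$$

No two of these functions are related by an isometry. The law of the observations is a continuous function of $s$ with values in $\mathbb R^{2^L}$, so it is not injective, by invariance of domain. Hence no method can identify all of $\mathcal H$ from a fixed finite set of times.

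## 5 Discussion and conclusion

Temporal correlations identify every non-periodic measurable observation function of a scalar diffusion up to a symmetry of the state process, under Assumption 3.2. For periodic functions, the only further ambiguities are symmetries of the folded process. The resulting regression problem is well-posed on the whole unit ball of $L^\infty$.

Three questions remain. We do not know whether Assumption 3.2 can be removed for unbounded drifts. Our consistency proof uses compactness and gives no rate. Finally, the argument relies on the one-dimensional wave equation and does not cover multivariate states.

## Appendix A. A review of the heat and wave operators

**Heat operators.** Give $D$ the domain $\{u\in L^2\cap H^1_{\rm loc}:Du\in L^2\}$. Since $[D,\chi]=\chi'$, cutoff and mollification show that $C_c^\infty$ is a core. The same holds for $D^*=-\partial_x-\mu$. Hence $\mathcal D$ is skew-adjoint and $\mathcal D^2=-\operatorname{diag}(D^*D,DD^*)$. This gives $\Pi U_t\Pi=\cos(t\sqrt H)$.

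The operator $-\frac12\omega^{-1}H\omega=\frac12\partial_x^2+\mu\partial_x$ generates $X$. We use the following classical facts [7, Chapter 4]:

- $P_t=\omega^{-1}e^{-tH/2}\omega$ has a positive, jointly continuous transition density for $t>0$.
- The same holds for the process killed on leaving an interval, with the Dirichlet realization of $H$.

Since $X$ does not explode, Scheffé's lemma makes the transition density continuous in $(t,x)$ with values in $L^1$.

**Proof of (3.1).** Write

$$
\mathcal D=(\Pi_+-\Pi_-)\partial_x+\mu\mathsf j,\qquad \mathsf j=\begin{pmatrix}0&1\\-1&0\end{pmatrix},
$$

and note that $\mathsf j\Pi_\pm=\Pi_\mp\mathsf j$. Suppose first that $\mu$ is bounded, and expand $U_t$ in its Dyson series about $\Pi_+S_t+\Pi_-S_{-t}$.

The $n$-th term integrates over unit-speed paths from $x$ with two possible initial directions and $n$ reversals. Each reversal contributes one value of $\mu$. The endpoint is an affine function of the last reversal time, with slope $\pm2$. Changing this variable shows that, for $n\ge1$, the term has a kernel supported in $|x-y|\le|t|$ and bounded by

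$$
\beta_R(x)^n\,|t|^{n-1}/(n-1)! .
$$

Summing gives (3.1). For general $\mu$, set it to zero outside a large interval. The truncated generators converge on the core $C_c^\infty$, so the groups converge strongly, while their kernels are eventually constant on compact sets. ∎

**Monotone convergence of forms.** We use the following result of Simon [13].

**Theorem A.1.** *Let nonnegative self-adjoint operators $A_n$ have increasing closed forms. Their supremum, on the set where it is finite, is a closed form. Let $A$ be its operator on the closure of this set, and let $\Pi_\infty$ be the projection onto that closure. Then $\varphi(A_n)\to\varphi(A)\Pi_\infty$ strongly for every $\varphi\in C_0[0,\infty)$.*
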